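# A One-Induction Proof of the Convergence Theorem for Value-Function-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many reinforcement-learning algorithms improve an estimate of the optimal value function using targets computed from that same estimate. A theorem of Szepesvári and Littman shows that, under suitable Lipschitz and learning-rate conditions, such an algorithm converges provided it converges when its targets are computed from the optimal value function. We prove this theorem by one induction on an explicit inequality, followed by a passage to the limit. The proof covers arbitrary state sets, asynchronous updates, and vanishing perturbations. It needs no auxiliary lemma, rescaling, separate proof of boundedness, or division of time into stages. The same inequality yields a sharp bound for persistent errors and a finite-time estimate.

## 1 Introduction

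A learner that maintains a value function uses its present estimates to interpret each new experience. An error at one state can therefore spread to others, and the states may be corrected at very different rates. Szepesvári & Littman (1999) dealt with this difficulty in a general convergence theorem, which they applied to Q-learning, model-based methods, Markov games, and risk-sensitive learning. Their proof rests on five auxiliary results, including a lemma that transfers convergence from an artificially bounded process to the original one.[^1]

This paper gives a direct proof that uses only the triangle inequality and the definition of the upper limit. Section 2 states the theorem and explains the idea, and Section 3 draws two further consequences from the argument. Section A contains the complete proof, which can be read immediately after Section 2.1, and compares it with earlier proofs. Section B shows that two conventions implicit in the original proof cannot be dropped.

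[^1]: Numbers of results and equations in their paper refer to the manuscript of October 27, 1998.

### 1.1 Reinforcement Learning

Q-learning (Watkins & Dayan 1992) illustrates the setting. At time $t$, a decision maker takes action $a_t$ in state $x_t$, pays a cost $c_t$, and arrives in state $y_t$. For functions $U$ and $V$ of state-action pairs, put

$$T_t(U,V)(x,a)=(1-\alpha_t(x,a))\,U(x,a)+\alpha_t(x,a)\Big(c_t+\gamma\min_b V(y_t,b)\Big). \tag{1}$$

Here $0\le\gamma<1$ is the discount factor, and the learning rate $\alpha_t(x,a)\in[0,1]$ vanishes unless $(x,a)=(x_t,a_t)$. The first argument is the estimate being revised, and the second supplies the target. Q-learning uses its current estimate in both roles:

$$V_{t+1}=T_t(V_t,V_t). \tag{2}$$

If the optimal values $v^*$ were available to supply the targets, one could instead run the *frozen process*

$$U_{t+1}=T_t(U_t,v^*). \tag{3}$$

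Each component of this process is a scalar running average, to which classical stochastic approximation applies. The convergence theorem passes from the convergence of (3) to that of (2), for operators much more general than those of Equation (1).

## 2 The Convergence Theorem

### 2.1 Definitions and Theorem

Let $\mathcal X$ be any set, and let $B(\mathcal X)$ be the space of bounded real functions on it, with norm $\|f\|=\sup_x|f(x)|$. Let $T:B(\mathcal X)\to B(\mathcal X)$ be an operator and let $\mathcal F_0\subseteq B(\mathcal X)$. Let $\mathcal T=(T_0,T_1,\ldots)$ be a sequence of random maps from $B(\mathcal X)\times B(\mathcal X)$ to $B(\mathcal X)$. We abbreviate "with probability one" to "w.p.1."

**Definition 1.** *The sequence $\mathcal T$* approximates $T$ at $v$ for initial values from $\mathcal F_0$ *if, for each $U_0\in\mathcal F_0$, the iterates $U_{t+1}=T_t(U_t,v)$ satisfy $\|U_t-Tv\|\to0$ w.p.1.*

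**Definition 2.** *The set $\mathcal F_0$ is* invariant under $\mathcal T$ at $v$ *if $T_t(U,V)\in\mathcal F_0$ for all $t$, all $U\in\mathcal F_0$, and all $V\in\mathcal F_0\cup\{v\}$.*

**Theorem 3 (Szepesvári & Littman).** *Suppose that $Tv^*=v^*$, that $\mathcal T$ approximates $T$ at $v^*$ for initial values from $\mathcal F_0$, and that $\mathcal F_0$ is invariant under $\mathcal T$ at $v^*$. Suppose also that there are random functions $F_t,G_t:\mathcal X\to[0,1]$ for which the following hold w.p.1.*

1. *For all $t$, $x\in\mathcal X$, and $U,U'\in\mathcal F_0$,*
$$|T_t(U,v^*)(x)-T_t(U',v^*)(x)|\le G_t(x)\,|U(x)-U'(x)|.$$

2. *There is a sequence $\lambda_t\to0$ such that, for all $t$, $x\in\mathcal X$, and $U,V\in\mathcal F_0$,*
$$|T_t(U,v^*)(x)-T_t(U,V)(x)|\le F_t(x)\,\big(\|V-v^*\|+\lambda_t\big).$$

3. *For each $k\ge1$, $\ \sup_x\prod_{t=k}^{n}G_t(x)\to0$ as $n\to\infty$.*

4. *There is $\gamma\in[0,1)$ such that, from some time on, $F_t(x)\le\gamma(1-G_t(x))$ for all $x\in\mathcal X$.*

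*Then, for any $V_0\in\mathcal F_0$, the iterates $V_{t+1}=T_t(V_t,V_t)$ satisfy $\|V_t-v^*\|\to0$ w.p.1.*

For Q-learning, one takes $G_t=1-\alpha_t$, $F_t=\gamma\alpha_t$, and $\lambda_t=0$.

Our statement makes explicit two conventions on which the original proof also depends. First, the time in Condition 4 may be random, but it is common to all $x$. Second, invariance must keep the frozen process in $\mathcal F_0$, because Condition 1 is applied to that process, both here and in Inequality (22) of Szepesvári & Littman. Their definition of invariance mentions only $V\in\mathcal F_0$. It coincides with Definition 2 whenever $v^*\in\mathcal F_0$, as is the case in all of their applications. Section B shows that the statement becomes false if either convention is dropped.

### 2.2 The Idea of the Proof

Szepesvári & Littman turn to rescaling because the gap $\|V_t-U_t\|$ need not decrease: a small perturbation can outweigh the contraction when the gap is itself small. Growth of an already small gap is harmless, however. We therefore fix a tolerance $\varepsilon>0$ and track only the excess $D_t=\max\{\|V_t-U_t\|-\varepsilon,\,0\}$. For every sufficiently late time $k$ and every $t\ge k$, we show that

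$$|V_t(x)-U_t(x)|\le\varepsilon+\gamma D_k+(1-\gamma)D_k\prod_{s=k}^{t-1}G_s(x).$$

This inequality does two jobs. The product is at most one, so the gap never exceeds $\varepsilon+D_k$, which is exactly the bound needed for the induction step. The product also tends to zero, so in the limit the excess is at most $\gamma D_k$. Since $k$ can be any late time, the limiting excess must vanish.

## 3 Analysis of Perturbed Algorithms

The two results of this section are by-products of Section A and are not used in it. In both, $U_t$ is the frozen process started from a fixed element of $\mathcal F_0$.

### 3.1 Persistent Errors

When the environment drifts or learning rates stay constant, the frozen process may only come close to $v^*$.

**Proposition 4.** *In Theorem 3, replace the approximation assumption and the requirement $\lambda_t\to0$ by*

$$\limsup_{t\to\infty}\|U_t-v^*\|\le\kappa<\infty,\qquad\limsup_{t\to\infty}|\lambda_t|\le\lambda<\infty\qquad\text{w.p.1.}$$

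*Then, w.p.1,*

$$\limsup_{t\to\infty}\|V_t-v^*\|\le\frac{\kappa+\gamma\lambda}{1-\gamma}.$$

*Equality can occur for all $\kappa,\lambda\ge0$ and $0\le\gamma<1$.*

*Proof.* If $\varepsilon>\gamma(\kappa+\lambda)/(1-\gamma)$, then (4) of Section A holds for all large $k$. The argument that follows it gives $\limsup_t\|V_t-U_t\|\le\varepsilon$. Add $\kappa$ and let $\varepsilon$ decrease to $\gamma(\kappa+\lambda)/(1-\gamma)$.

For equality, let $\mathcal X$ be a single point, $\mathcal F_0=\mathbb R$, $T=0$, $v^*=0$, and

$$T_t(u,v)=\kappa+\gamma v+\gamma\lambda\mathbf 1_{\{v\ne0\}}.$$

The assumptions hold with $G_t=0$, $F_t=\gamma$, and $\lambda_t=\lambda$, since $U_t=\kappa$ for $t\ge1$. From $V_0=1$, the iterates obey $V_{t+1}=\kappa+\gamma\lambda+\gamma V_t$ and converge to the stated bound. $\square$

Szita, Takács, & Lőrincz (2002) extended Theorem 3 in this direction, and Csáji & Monostori (2008) studied more general changing environments. For $\lambda=0$, Lemma C.1 of Szita et al. leads to the bound $2\kappa/(1-\gamma)$. Proposition 4 gives half of this, which is the constant familiar from synchronous approximate value iteration.

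### 3.2 A Finite-Time Estimate

Proofs that divide time into stages can also supply rates (Even-Dar & Mansour 2003). The shorter proof retains the underlying geometric decrease.

**Proposition 5.** *Under the assumptions of Theorem 3, fix a sample path on which its conditions hold, and let $\varepsilon>0$ and $k$ satisfy (4). Let $0\le\rho<1$, and suppose that the times $k=k_0<k_1<\cdots$ satisfy $\prod_{s=k_i}^{k_{i+1}-1}G_s(x)\le\rho$ for all $i$ and $x$. Then, for $t\ge k_i$,*

$$\|V_t-v^*\|\le\|U_t-v^*\|+\varepsilon+\big(\gamma+(1-\gamma)\rho\big)^i\,\|V_k-U_k\|.$$

*Proof.* Each $k_i$ satisfies (4), so Inequality (5) holds with $k_i$ in place of $k$. It gives $D_{k_{i+1}}\le(\gamma+(1-\gamma)\rho)D_{k_i}$, and also $D_t\le D_{k_i}$ for $t\ge k_i$. Combine these with $D_k\le\|V_k-U_k\|$ and $\|V_t-U_t\|\le\varepsilon+D_t$. $\square$

## 4 Conclusions

The convergence theorem of Szepesvári & Littman follows from one inequality, proved along each sample path by one induction. Their applications of the theorem therefore need none of the rescaling machinery, and probability enters only in verifying the hypotheses.

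The theorems of Jaakkola, Jordan, & Singh (1994) and Tsitsiklis (1994) address a different situation, in which the contraction holds in conditional expectation and the noise may grow with the iterates. That situation requires an additional probabilistic argument, which we have not attempted to simplify.

## A Proof of the Convergence Theorem

### A.1 The Induction

*Proof of Theorem 3.* Choose $U_0\in\mathcal F_0$ and let $U_{t+1}=T_t(U_t,v^*)$. By invariance, $U_t$ and $V_t$ lie in $\mathcal F_0$ for all $t$. Almost every sample path satisfies Conditions 1–4 and $\|U_t-v^*\|\to0$. Fix such a path and a number $\varepsilon>0$, and put

$$D_t=\max\{\|V_t-U_t\|-\varepsilon,\,0\}.$$

Since $\gamma<1$, every sufficiently large $k\ge1$ has the property that, for all $t\ge k$ and all $x$,

$$F_t(x)\le\gamma(1-G_t(x))\qquad\text{and}\qquad\gamma\big(\varepsilon+\|U_t-v^*\|+|\lambda_t|\big)\le\varepsilon. \tag{4}$$

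For any such $k$, we claim that, for all $t\ge k$ and all $x$,

$$|V_t(x)-U_t(x)|\le\varepsilon+\gamma D_k+(1-\gamma)D_k\prod_{s=k}^{t-1}G_s(x). \tag{5}$$

At $t=k$ the product is empty, and the right-hand side is $\varepsilon+D_k\ge\|V_k-U_k\|$. Suppose that (5) holds at time $t$. The product is at most one, so $\|V_t-v^*\|\le D_k+\varepsilon+\|U_t-v^*\|$, and (4) gives

$$F_t(x)\big(\|V_t-v^*\|+|\lambda_t|\big)\le(1-G_t(x))(\varepsilon+\gamma D_k).$$

Hence, by Conditions 1 and 2 and then the induction hypothesis,

$$\begin{aligned}
|V_{t+1}(x)-U_{t+1}(x)|
&\le|T_t(V_t,v^*)(x)-T_t(U_t,v^*)(x)|+|T_t(V_t,V_t)(x)-T_t(V_t,v^*)(x)|\\
&\le G_t(x)\,|V_t(x)-U_t(x)|+(1-G_t(x))(\varepsilon+\gamma D_k)\\
&\le\varepsilon+\gamma D_k+(1-\gamma)D_k\prod_{s=k}^{t}G_s(x).
\end{aligned}$$

This proves (5).

Let $L=\limsup_t D_t$. By (5) and Condition 3, $L\le\gamma D_k<\infty$ for all large $k$. Taking the upper limit in $k$ gives $L\le\gamma L$, so $L=0$. That is, $\limsup_t\|V_t-U_t\|\le\varepsilon$. Since $\varepsilon$ was arbitrary and $\|U_t-v^*\|\to0$, we conclude that $\|V_t-v^*\|\to0$. $\square$

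### A.2 Relation to Earlier Proofs

Several ingredients of this proof are known. The comparison of $V_t$ with $U_t$ through the intermediate term $T_t(V_t,v^*)$ is due to Szepesvári & Littman. The right-hand side of (5) is the closed form of a comparison sequence of the kind used in their Lemma 12, and earlier by Jaakkola et al. (1994) and Tsitsiklis (1994). Concluding from $L\le\gamma L$ is a standard device for sequences already known to be bounded. Our contribution is to subtract the tolerance and arrange the comparison so that it supplies its own bound, which removes the other steps of the earlier proofs.

The original proof begins with the unperturbed recursion. It establishes a bound and then shrinks it through a succession of stages, each with its own starting time, comparison process, and confidence level (their Lemma 12). It then uses a rescaling lemma (Lemma 14) and a theorem on cascades of convergent processes (Theorem 15) to repeat the argument with perturbations (Lemma 16). A further lemma justifies the random starting times (Lemma 17). The proof above uses none of these results.

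The shortest published route to the full theorem that we know is through Lemma C.1 of Szita et al. (2002). That lemma treats a constant perturbation, whose size can afterwards be sent to zero, but it keeps the succession of stages and confidence levels. For finitely many components, Tsitsiklis (1994) and Bertsekas & Tsitsiklis (1996) likewise prove boundedness first and then nest an induction over time inside an induction over stages. Section A.1 has only the induction over time.

Recent elementary treatments concern other settings. Regehr & Ayoub (2021) analyze Q-learning in finite models through the action-replay process. Lemma 2 of Belomestny et al. (2026) is finite-dimensional and assumes that the process is bounded. Wainwright (2019) and Chandak (2026) reduce the analysis to scalar recursions, and Chandak also obtains boundedness and an error estimate from a common induction. Both reductions use a learning rate shared by all components. They do not give Theorem 3, where $\sup_xG_t(x)$ may equal one at every step. Inequality (5) handles this case by keeping a separate product for each $x$ until the final limit.

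## B The Two Conventions

The following deterministic examples justify the reading of the hypotheses adopted in Section 2.1. In both, $T=0$, $v^*=0$, $G_t=0$, $\lambda_t=0$, and $\gamma=1/2$.

**Example 6 (the frozen process leaves $\mathcal F_0$).** Let $\mathcal X$ be a single point, $\mathcal F_0=\{1\}$, and $T_t(u,v)=(u+v)/2$. Then $T_t$ maps $\mathcal F_0\times\mathcal F_0$ into $\mathcal F_0$, and the frozen process $U_t=2^{-t}$ converges to $v^*$. Condition 1 is trivial because $\mathcal F_0$ has one element, and Conditions 2–4 hold with $F_t=1/2$. Nevertheless, $V_t=1$ for all $t$. Thus, when $v^*\notin\mathcal F_0$, it is not enough to require invariance only for second arguments in $\mathcal F_0$.

**Example 7 (the time in Condition 4 depends on $x$).** Let $\mathcal X=\{1,2,\ldots\}$, $\mathcal F_0=B(\mathcal X)$, and $T_t(U,V)(x)=\mathbf 1_{\{x>t\}}V(x)$. The frozen process vanishes after one step. Conditions 1–3 hold with $F_t(x)=\mathbf 1_{\{x>t\}}$, and the inequality of Condition 4 holds at $x$ for all $t\ge x$. Yet $V_0\equiv1$ gives $\|V_t\|=1$ for every $t$.

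## References

Belomestny, D.; Gasnikov, A.; Gladin, E.; Naumov, A.; Rubtsov, A.; Sapronov, Y.; Tiapkin, D.; and Yudin, N. 2026. Mathematical methods of reinforcement learning. arXiv:2607.06935.

Bertsekas, D. P., and Tsitsiklis, J. N. 1996. *Neuro-Dynamic Programming.* Belmont, MA: Athena Scientific.

Chandak, S. 2026. Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595.

Csáji, B. C., and Monostori, L. 2008. Value function based reinforcement learning in changing Markovian environments. *Journal of Machine Learning Research* 9:1679–1709.

Even-Dar, E., and Mansour, Y. 2003. Learning rates for Q-learning. *Journal of Machine Learning Research* 5:1–25.

Jaakkola, T.; Jordan, M. I.; and Singh, S. P. 1994. On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation* 6(6):1185–1201.

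Regehr, M. T., and Ayoub, A. 2021. An elementary proof that Q-learning converges almost surely. arXiv:2108.02827.

Szepesvári, C., and Littman, M. L. 1999. A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation* 11(8):2017–2060.

Szita, I.; Takács, B.; and Lőrincz, A. 2002. ε-MDPs: Learning in varying environments. *Journal of Machine Learning Research* 3:145–174.

Tsitsiklis, J. N. 1994. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16(3):185–202.

Wainwright, M. J. 2019. Stochastic approximation with cone-contractive operators: Sharper $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.

Watkins, C. J. C. H., and Dayan, P. 1992. Q-learning. *Machine Learning* 8(3):279–292.
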